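# OPTIMAL LIMINF LAWS FOR ESTIMATORS OF A SMOOTH ERROR DISTRIBUTION IN REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close an arbitrary estimator can be guaranteed to come, infinitely often, to the error distribution function in nonparametric regression on $[0,1]$. The errors are independent of the design and have a smooth, rapidly decreasing density, and the regression function is Hölder of order $s$. For $s\ge1/4$ and every design, the optimal almost sure liminf rate is $(n\log n)^{-1/2}$. The constant is $\sqrt2/\pi$ for the Cramér–von Mises distance and the sup-norm quantization constant of Brownian motion for the Kolmogorov–Smirnov distance. For designs with spacings at least of order $1/n$, this rate is attainable if and only if $s>3/40$. We find the exact constant above this threshold and the exact exponent below it. For $s\ge1/4$, the classical iterated logarithm constants are optimal among estimators revised $(\log n)^{1+o(1)}$ times, and we obtain the optimal Cramér–von Mises constant for $(\log n)^{1+a+o(1)}$ revisions, for every $a\ge0$.

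*2020 Mathematics Subject Classification.* Primary 62G30; Secondary 60F15, 62G08.

*Key words and phrases.* Law of iterated logarithm, nonparametric residuals, almost sure lower bound, functional quantization.

## 1. Introduction

After a regression function has been fitted, one wants to know how well the law of the errors can be recovered. For smooth regression functions, much is known about the accuracy at a given large sample size. Akritas and Van Keilegom [1] found the weak limit of the residual empirical process. Müller, Schick and Wefelmeyer [16] constructed an efficient kernel estimator of the error distribution function (d.f.), and Efromovich [9] obtained sharp minimax results for the error density.

Almost sure behaviour is described by an up-limit and a down-limit. The down-limit is the level below which the estimation error eventually never falls. For the empirical d.f. $F_n$ of a sample from a continuous d.f. $G$, Mogul'skii [15] (see also [6, Section 5.1]) proved that almost surely

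$$\liminf_{n\to\infty}(n\log\log n)^{1/2}\sup_y|F_n(y)-G(y)|=\frac{\pi}{\sqrt8},\qquad \liminf_{n\to\infty}(n\log\log n)^{1/2}\Big[\int(F_n-G)^2dG\Big]^{1/2}=\frac1{\sqrt8}.\tag{1.1}$$

Niu [17] studied the same laws for a kernel estimator based on nonparametric residuals, under conditions on the uniform rate of the regression estimator.

These results concern particular estimators. They leave open whether (1.1) is a limit imposed by the data, and how the best possible down-limit depends on the regression function. Convolution and minimax theorems do not decide this, because a down-limit is determined at rare, random sample sizes. To our knowledge, the optimal down-limit has not been found even for directly observed samples.

This paper answers both questions for smooth, rapidly decreasing error densities. The laws (1.1) are optimal for slowly varying estimators, but the bound valid for all estimators has order $(n\log n)^{-1/2}$. An unknown regression function of Hölder order $s\ge1/4$ does not affect the optimal constant. For $s<1/4$ and an equispaced design, even the error variance has minimax rate $n^{-2s}$ (Wang, Brown, Cai and Levine [18]). We show that, for separated designs, the down-limit nevertheless keeps the order $(n\log n)^{-1/2}$ for all $s>3/40$. Only its constant changes.

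The proofs draw on several earlier ideas.

- Lower bounds for almost every parameter go back to Le Cam [13]. We obtain ours through a normal approximation of the posterior in growing dimension, in the spirit of Ghosal [10].
- The quantization constants of Brownian motion are due to Dereich and Scheutzow [8] and Luschgy and Pagès [14]. Their relation to small ball probabilities is studied in [7], and our use of isoperimetry with metric entropy follows Kuelbs and Li [12].
- Lemma 4.2 is a Brownian analogue of the exponent for source coding below the rate–distortion function; see Csiszár and Körner [5].
- Deconvolution by a Taylor series appears in Carroll and Hall [4], and hiding noise in a rough regression function appears in [18].

Section 2 describes the model and the estimators. The results are stated in Section 3 and proved in Section 4.

## 2. Model and estimators

We observe

$$Y_i=m(x_i)+\epsilon_i,\qquad i=1,2,\ldots,$$

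where $x_i\in[0,1]$ and the $\epsilon_i$ are i.i.d. with d.f. $G$. The design is any fixed sequence. Results stated for arbitrary designs also hold for random designs independent of the errors, by conditioning. We use the following classes.

(A.1) For $0<s\le1$, $\mathcal H_s$ consists of the functions with $|m(x)-m(x')|\le L|x-x'|^s$ for some $L<\infty$.

(A.2) $\mathcal G$ consists of the d.f.'s with mean zero whose density $g$ is a Schwartz function, that is, $g$ and all its derivatives decrease faster than every power.

A design is *separated* if $\inf_{n\ge2}\,n\min_{i<j\le n}|x_i-x_j|>0$. An example is the design that fills the dyadic grids one after another.

An *estimator* is a sequence of bounded right-continuous functions $\hat G_n$, where $\hat G_n$ depends measurably on the first $n$ observations. It may be randomized and need not be monotone. Its error is measured by

$$d_\infty(F,G)=\sup_y|F(y)-G(y)|,\qquad d_2(F,G)=\Big[\int(F-G)^2dG\Big]^{1/2}.$$

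Throughout, $p\in\{2,\infty\}$. For a finite list $\mathcal L$ of functions, put $d_p(\mathcal L,G)=\min_{F\in\mathcal L}d_p(F,G)$. The regression function enters our results through

$$S(\tau)=\sum_{k\ge2}(\tau-ks)_+,\qquad \sigma=S(1/2).\tag{2.1}$$

Note that $\sigma=0$ exactly when $s\ge1/4$, and that $\sigma<1$ exactly when $s>3/40$.

**The estimators.** Take a block of $N$ observations, relabelled so that $x_1\le\cdots\le x_N$. Let $r$ be either $\log N$ or $\log\log N$, and put

$$q=\lceil12/s\rceil,\qquad \delta=N^{-s/12},\qquad b=\delta^{1/4}.$$

Divide the block into consecutive groups of $\lfloor N^{1/4}\rfloor$ observations. Discard an incomplete last group, and every group whose design points span more than $N^{-1/2}$. In each remaining group, subtract the average of the first $\lfloor N^{1/5}\rfloor$ responses from the other responses. This gives $N'=N(1-o(1))$ residuals $\hat\epsilon_i$.

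Let $\hat F$ be their empirical d.f., and let

$$\tilde F(y)=\int\hat F(y-bu)K(u)\,du .$$

Here $K$ is a smooth, compactly supported kernel with integral one whose moments of orders $1,\ldots,4q$ vanish. For $t\in\mathbb R^q$ define

$$\tilde G_t=\hat F+\sum_{k=1}^qA_k(t)\tilde F^{(k)},\qquad\text{where}\quad \sum_{k\ge0}A_k(t)u^k=\exp\Big(-\sum_{j=1}^q\frac{t_j(-u)^j}{j!}\Big).\tag{2.2}$$

The vector $t$ is a guess at the cumulants of $\hat\epsilon_i-\epsilon_i$. To locate them, form $V_l=2Y_{3l-1}-Y_{3l-2}-Y_{3l}$ for $l\le N/3$. Writing $\operatorname{cum}_k$ for the $k$th cumulant of an empirical distribution, set

$$\hat\chi_1=\operatorname{cum}_1(\hat\epsilon),\qquad \hat\chi_k=\operatorname{cum}_k(\hat\epsilon)-\frac{\operatorname{cum}_k(V)}{2^k+2(-1)^k}\quad(2\le k\le q).$$

Let $s_1=1/2$ and $s_k=\min(ks,1/2)$ for $k\ge2$. For $0<\tau\le1/2$, let $T$ be the set of all $t$ with

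$$t_k\in\hat\chi_k+r^{-1}N^{-\tau}\mathbb Z,\qquad |t_k-\hat\chi_k|\le rN^{-s_k}\qquad(1\le k\le q).$$

Given a finite set $\mathcal C$ of continuous functions on $[0,1]$, called a codebook, form the list

$$\mathcal L=\{\tilde G_t-N'^{-1/2}\,w\circ\hat F:\ t\in T,\ w\in\mathcal C\},\qquad |\mathcal L|\le(3r^2)^qN^{S(\tau)}|\mathcal C|.\tag{2.3}$$

The estimator works in stages. Stage $j$ computes (2.3) from the observations with indices in $((j-1)!,\,j!]$. It displays the members of the list at the sample sizes $j!,\,j!+1,\ldots$, and keeps the last one until the next stage. We shall always have $|\mathcal L|=o(N)$, so every member is displayed at a sample size $n\sim N$. Finitely many initial stages are ignored. The choices of $r$, $\tau$ and $\mathcal C$ are made in Section 4 and do not depend on $(m,G)$.

*Remark 2.1.* These estimators serve to show that our lower bounds cannot be improved. They are not proposed for practical use.

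**A prior.** The constant estimator $G_0$ has no error at $G_0$, so a lower bound must allow exceptional parameters. Fix any $G_0\in\mathcal G$. Let $e_k(u)=\sqrt2\cos\pi ku$, and let the $\theta_k$ be independent and uniform on $[-\alpha_k,\alpha_k]$, where $\alpha_k=\alpha\exp(-\log^2k)$. Put

$$f_\theta=1+\sum_{k\ge1}\theta_ke_k,\qquad F_\theta(u)=\int_0^uf_\theta,\qquad G_\theta=F_\theta\circ G_0.$$

The number $\alpha>0$ is arbitrary, but so small that always $1/2\le f_\theta\le3/2$. Each derivative of $f_\theta$ is bounded uniformly in $\theta$. Let $\mu_\theta$ be the mean of $G_\theta$, and let $G_\theta^*=G_\theta(\cdot+\mu_\theta)\in\mathcal G$.

We denote by $\Pi$ the law of $(m,G)=(\mu_\theta,G_\theta^*)$. Under $\Pi$, the regression function is constant and $G$ is a small smooth perturbation of $G_0$.

Below, $C$ and $c$ are positive constants that may change from line to line.

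## 3. Main results

Let $W$ be a Brownian motion on $[0,1]$. By Dereich and Scheutzow [8], there is a constant $\kappa_p\in(0,\infty)$ such that, for every $0<v<\infty$,

$$\lim_{M\to\infty}(\log M)^{1/2}\inf_{|\mathcal C|\le M}\Big(E\min_{w\in\mathcal C}\|W-w\|_p^v\Big)^{1/v}=\kappa_p .\tag{3.1}$$

Moreover $\kappa_2=\sqrt2/\pi$; see [14].

**Theorem 3.1.** *Let the design be arbitrary.*

(1) *For every estimator and $\Pi$-almost every $(m,G)$,*

$$\liminf_{n\to\infty}(n\log n)^{1/2}d_p(\hat G_n,G)\ge\kappa_p\quad a.s.$$

(2) *There is an estimator for which this down-limit is at most $\kappa_p$ a.s., for all $m\in\mathcal H_{1/4}$ and $G\in\mathcal G$.*

**Theorem 3.2.** *Let $3/40\le s<1/4$.*

(1) *Let the design be separated. If $s>3/40$, then for every estimator and every $z<\kappa_p(1-\sigma)^{-1/2}$ there are $m\in\mathcal H_s$ and $G\in\mathcal G$ such that*

$$\liminf_{n\to\infty}(n\log n)^{1/2}d_p(\hat G_n,G)\ge z\quad a.s.$$

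*If $s=3/40$, this holds with $z=\infty$.*

(2) *Let the design be arbitrary and $s>3/40$. There is an estimator such that, for all $m\in\mathcal H_s$ and $G\in\mathcal G$,*

$$\liminf_{n\to\infty}(n\log n)^{1/2}d_p(\hat G_n,G)\le\frac{\kappa_p}{\sqrt{1-\sigma}}\quad a.s.$$

For $s<3/40$, the solution of $S(\tau)=1$ is

$$\tau_s=\min_{l=1,2,\ldots}\Big\{\frac1l+\frac{(l+3)s}{2}\Big\}<\frac12 .$$

It satisfies $\tau_s\sim\sqrt{2s}$ as $s\to0$.

**Theorem 3.3.** *Let $0<s<3/40$.*

(1) *If the design is separated, then for every estimator there are $m\in\mathcal H_s$ and $G\in\mathcal G$ such that*

$$\liminf_{n\to\infty}\frac{\log d_p(\hat G_n,G)}{\log n}\ge-\tau_s\quad a.s.$$

(2) *For an arbitrary design, there is an estimator for which this down-limit is at most $-\tau_s$ a.s., for all $m\in\mathcal H_s$ and $G\in\mathcal G$.*

The last theorem explains the place of the classical laws (1.1). For $a\ge0$, let $\mathcal E_a$ be the class of estimators for which $\#\{k\le n:\hat G_k\ne\hat G_{k-1}\}$ is bounded by a nonrandom sequence $(\log n)^{1+a+o(1)}$. Let $\phi\in(0,\pi/2]$ be the unique solution of the first equation below, and define $z_2(a)$ by the second:

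$$a=\frac{2\cot\phi}{\phi-\sin\phi\cos\phi},\qquad z_2(a)=\frac{(\phi^2-\sin^2\phi\cos^2\phi)^{1/2}}{\pi\sqrt2}.\tag{3.2}$$

Then $z_2(0)=1/\sqrt8$, and $z_2(a)\sim\kappa_2/\sqrt a$ as $a\to\infty$. Put also $z_\infty(0)=\pi/\sqrt8$.

**Theorem 3.4.** *Let the design be arbitrary. Suppose that $p=2$ and $a\ge0$, or that $p=\infty$ and $a=0$.*

(1) *For every estimator in $\mathcal E_a$ and $\Pi$-almost every $(m,G)$,*

$$\liminf_{n\to\infty}(n\log\log n)^{1/2}d_p(\hat G_n,G)\ge z_p(a)\quad a.s.$$

(2) *There is an estimator in $\mathcal E_a$ for which this down-limit is at most $z_p(a)$ a.s., for all $m\in\mathcal H_{1/4}$ and $G\in\mathcal G$.*

*Remark 3.1.* The lower bound for $a=0$ extends to estimators that change at every step, but slowly. Put $u_j=\lfloor\exp(j/\log^3j)\rfloor$, and suppose that

$$\max_{u_j\le n<u_{j+1}}(n\log\log n)^{1/2}\|\hat G_n-\hat G_{u_j}\|_\infty\to0\quad a.s.$$

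Freezing the estimator between the times $u_j$ gives a member of $\mathcal E_0$ with the same down-limit. Over these windows, the empirical d.f. $F_n$ and the mean $\bar\epsilon_n$ of the errors move by $O(n^{-1/2}/\log\log n)$ a.s. So the condition holds whenever the usual expansion $\hat G_n=F_n+g\bar\epsilon_n+o((n\log\log n)^{-1/2})$ holds uniformly, almost surely.

*Remark 3.2.* Theorems 3.1 and 3.4 also hold for estimating the d.f. of a directly observed sample. The lower bounds then hold for almost every $G_\theta$; one omits Step 1 of Lemma 4.4. The upper bounds hold for all continuous $G$; one replaces both $\tilde G_t$ and $\hat F$ in (2.3) by the empirical d.f.

*Remark 3.3.* We do not use the theorems of [17]. The first parts of its down-limit theorems require a uniform regression rate $\beta_n=o(n^{-1/2})$, and the bound on $I_{n2}$ used there for the second parts omits a term of order $\beta_n$.

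*Remark 3.4.* We do not obtain a closed form for $\kappa_\infty$, the Kolmogorov–Smirnov analogue of (3.2) for $a>0$, or matching bounds for i.i.d. random designs when $s<1/4$.

## 4. Proof of main results

In this section, an event is *negligible* if its probability is at most $C(e^{-cr^2}+N^{-c})$. For either choice of $r$, such bounds are summable when $N$ grows at least geometrically.

We use two facts repeatedly. First, an empirical d.f. of order $N$ i.i.d. observations is within $rN^{-1/2}$ of the true d.f. outside a negligible event, by the Dvoretzky–Kiefer–Wolfowitz inequality. Second, consider an average of order $N$ independent variables with uniformly bounded moments of all orders. For each fixed $c'>0$, it is within $c'rN^{-1/2}$ of its mean outside a negligible event. This follows by truncation at $N^{1/10}$ and Bernstein's inequality.

Let $B$ be a Brownian bridge. For a finite set $\mathcal C\subset L_p[0,1]$, put

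$$\Delta_p(\mathcal C)=\min_{w\in\mathcal C}\|B-w\|_p,\qquad Q_p(M,x)=\sup_{|\mathcal C|\le M}P(\Delta_p(\mathcal C)\le x).$$

In the first two lemmas, $r$ is any real parameter tending to infinity.

**Lemma 4.1.** (a) *Every $\mathcal C$ has a smoothed version $\mathcal C'$, with $|\mathcal C'|\le|\mathcal C|$ and with Lipschitz constants at most $Cr^9$, such that*

$$P\big(\Delta_p(\mathcal C)\le1,\ \Delta_p(\mathcal C')>\Delta_p(\mathcal C)+1/r\big)\le Ce^{-cr^2}.$$

(b) *If $\log M\sim\gamma r$ with $\gamma>0$, there are codebooks of size at most $M$ such that $r^{1/2}\Delta_p(\mathcal C)\to\kappa_p/\sqrt\gamma$ in probability.*

(c) *If $\log M\sim\gamma r$ and $z<\kappa_p/\sqrt\gamma$, then $Q_p(M,zr^{-1/2})\le e^{-cr}$ for large $r$.*

*Proof.* (a) Replace each $w$ with $\|w\|_2>r+1$ by zero. Extend the other members periodically, and convolve them with a smooth probability density of width $r^{-4}$. The Lipschitz bound follows. Outside an event of probability $Ce^{-cr^2}$, we have $\|B\|_\infty\le r$, and the convolution changes $B$ by at most $1/r$. Since convolution is a contraction in $L_p$, (a) follows.

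(b) Write $W(u)=B(u)+uW(1)$. Quantizing $W(1)$ to accuracy $1/\log M$ increases $\log M$ by only $O(\log\log M)$. Hence (3.1) holds also for $B$. Take codebooks that are asymptotically optimal for $v=2$, and let $X=(\gamma r)^{1/2}\Delta_p(\mathcal C)$. Then $EX^2\to\kappa_p^2$, while $\liminf EX\ge\kappa_p$ by the case $v=1$. Thus $X\to\kappa_p$ in $L_2$.

(c) Fix a small $\eta>0$. Suppose that, for arbitrarily large $r$, some codebook of size at most $M$ has $P(\Delta_p(\mathcal C)\le zr^{-1/2})>e^{-\eta r}$. By (a), the set $A$ of paths within $zr^{-1/2}+1/r$ of $\mathcal C'$ has probability at least $e^{-\eta r}/2$.

Let $\mathcal K$ be the Cameron–Martin unit ball of $B$, and $\Phi$ the standard normal d.f. Borell's inequality [3] states that

$$P(B\in A+t\mathcal K)\ge\Phi\big(\Phi^{-1}(P(B\in A))+t\big).$$

For $t=2\sqrt{2\eta r}$, the right side is at least $1-e^{-\eta r}$.

By [2], $\mathcal K$ is covered by $e^{C/x}$ sup-norm balls of radius $x$. So $t\mathcal K$ is covered by $\exp(C\eta^{1/4}r)$ balls of radius $\eta^{1/4}r^{-1/2}$. Form a new codebook from the zero function and all sums of one of these centres with a member of $\mathcal C'$. Its expected distance from $B$ is at most $(z+\eta^{1/4}+o(1))r^{-1/2}$. Now (3.1) gives

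$$\kappa_p\le(z+\eta^{1/4})(\gamma+C\eta^{1/4})^{1/2},$$

which is false for small $\eta$. □

**Lemma 4.2.** *Let $(p,a)$ be as in Theorem 3.4, and put $\beta=\sin^2\phi$. The following hold for large $r$.*

(a) *If $z<z_p(a)$, then $Q_p(M,zr^{-1/2})\le M^\beta e^{-(1+\beta a+c)r}$ for all $M\ge1$.*

(b) *If $z>z_p(a)$, then $Q_p(e^{ar},zr^{-1/2})\ge e^{-(1-c)r}$.*

*Proof.* If $a=0$, then $\beta=1$. Both claims follow from Anderson's inequality, the union bound, and the classical small ball estimates $\log P(\|B\|_p\le x)\sim-z_p(0)^2/x^2$ as $x\to0$.

Let $a>0$ and $p=2$. In the sine basis, $B$ has independent coordinates $B_k\sim N(0,\lambda_k)$, where $\lambda_k=(\pi k)^{-2}$. Put $\ell=a\tan\phi$ and $\nu=(\pi\ell r)^2$. By (3.2),

$$\ell\phi=2+\beta a,\qquad \pi^2\ell^2z_2(a)^2=2(1+\beta a).\tag{4.1}$$

Comparison with integrals gives

$$\sum_{k\le ar}\log\frac{ar}k\sim ar,\qquad \sum_{k>ar}\frac{\nu\lambda_k}{1+\nu\lambda_k}\sim\ell\phi r,\qquad \frac12\sum_{k>ar}\log(1+\nu\lambda_k)\sim(\ell\phi+a\log\cos\phi)r.\tag{4.2}$$

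(a) Let $h_k=\min(1/\lambda_k,\nu\cot^2\phi)$, so that $h_k=1/\lambda_k$ exactly when $k\le ar$. Put $h=\exp(\frac12\sum_kh_kB_k^2)$ and $A=\{\Delta_2(\mathcal C)\le zr^{-1/2}\}$, where $|\mathcal C|\le M$. Hölder's inequality gives

$$P(A)\le(Eh1_A)^\beta\big(Eh^{-\beta/(1-\beta)}\big)^{1-\beta}.$$

We bound $1_A$ by $\sum_{w\in\mathcal C}\exp\{\frac{\nu}{2\beta}(z^2/r-\|B-w\|_2^2)\}$. Since $h_k\le1/\lambda_k$, each resulting one-dimensional Gaussian integral is largest at $w_k=0$. Therefore $P(A)\le M^\beta e^{\nu z^2/(2r)}\prod_kR_k$, where

$$R_k=\Big(1-h_k\lambda_k+\frac{\nu\lambda_k}\beta\Big)^{-\beta/2}\Big(1+\frac{\beta h_k\lambda_k}{1-\beta}\Big)^{-(1-\beta)/2}.$$

For $k\le ar$ we have $-\log R_k=\beta\log(ar/k)-\log\cos\phi$. For $k>ar$ we have $-\log R_k=\frac12\log(1+\nu\lambda_k)$. By (4.1) and (4.2),

$$P(A)\le M^\beta\exp\Big\{-(1+\beta a)\Big(2-\frac{z^2}{z_2(a)^2}+o(1)\Big)r\Big\},$$

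which proves (a).

(b) Define a law $P'$ under which $B=w+\zeta$, where all coordinates of $w$ and $\zeta$ are independent centred normal variables. For $k\le ar$, let

$$\operatorname{Var}\zeta_k=\beta/\nu,\qquad \operatorname{Var}w_k=(1-\beta)\lambda_k-\beta/\nu\ge0.$$

For $k>ar$, let $w_k=0$ and $\operatorname{Var}\zeta_k=\lambda_k/(1+\nu\lambda_k)$. Write $v_k$ for the variance of $B_k$ under $P'$. Let $\iota(B,w)$ be the log-density of the joint law of $(B,w)$ with respect to the product of its marginals.

By (4.1) and (4.2),

$$E'\log\frac{dP'}{dP}(B)=\frac12\sum_k\Big(\frac{v_k}{\lambda_k}-1-\log\frac{v_k}{\lambda_k}\Big)\sim r,$$

$$E'\iota=\sum_{k\le ar}\log\frac{ar}k\sim ar,\qquad E'\,r^2\|\zeta\|_2^2\sim z_2(a)^2r.$$

Each of these three variables is a sum of independent quadratic terms and has variance $O(r)$. So, for $\eta>0$, the set

$$A=\{(B,w):\ \|B-w\|_2\le(z_2(a)+\eta)r^{-1/2},\ \ \iota\le(a+\eta/2)r\}$$

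has $P'$-probability tending to one.

Given $B$, an independent copy $w'$ of $w$ satisfies $(B,w')\in A$ with probability at least $e^{-(a+\eta/2)r}P'(A\mid B)$. Take $\lfloor e^{(a+\eta)r}\rfloor$ independent copies. Some realization of them covers $P'$-probability $1-o(1)$ at radius $(z_2(a)+\eta)r^{-1/2}$. Returning to $P$, we obtain

$$Q_2\big(e^{(a+\eta)r},(z_2(a)+\eta)r^{-1/2}\big)\ge e^{-(1+\eta)r}.$$

Apply this with $(1-\eta')r$ in place of $r$, choosing first $\eta'$ and then $\eta$ small. □

**Lemma 4.3.** *Let $m\in\mathcal H_s$ and $G\in\mathcal G$. Let $F^\epsilon$ be the empirical d.f. of the $N'$ errors corresponding to the residuals. Uniformly in the design and in $0<\tau\le1/2$, outside a negligible event,*

$$\min_{t\in T}\|\tilde G_t-F^\epsilon\|_\infty\le CN^{-\tau}/r.\tag{4.3}$$

*If $\tau=1/2$ and (2.3) is formed with the smoothed version of $\mathcal C$, then, uniformly for bounded $z$,*

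$$P\big(d_p(\mathcal L,G)\le(z+o(1))(Nr)^{-1/2}\big)\ge P(\Delta_p(\mathcal C)\le zr^{-1/2})-C(e^{-cr^2}+N^{-c}).\tag{4.4}$$

*The term $o(1)$ is nonrandom and does not depend on $\mathcal C$.*

*Proof.* Write $\hat\epsilon_i=\epsilon_i+D_i$. Then $|D_i|$ is at most $LN^{-s/2}$ plus the modulus of an average of $\lfloor N^{1/5}\rfloor$ errors. By Markov's inequality with a high moment, $\max_i|D_i|\le\delta$ outside a negligible event. The $D_i$ are independent of the errors in $F^\epsilon$. Whenever we consider the residuals, we condition on the $D_i$ and assume this bound.

*Step 1: the cumulants.* Let $\chi_k=\operatorname{cum}_k(D)$, and let $\gamma_k$ be the cumulants of $G$, so that $\gamma_1=0$. The expected empirical moments of the residuals are the moments of the convolution of $G$ with the empirical law of the $D_i$. Cumulants are polynomials in moments and add under convolution. Hence, outside a negligible event,

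$$|\operatorname{cum}_k(\hat\epsilon)-\gamma_k-\chi_k|\le\tfrac13rN^{-1/2}\qquad(k\le q).$$

In the same way, with $v_l=EV_l$,

$$|\operatorname{cum}_k(V)-(2^k+2(-1)^k)\gamma_k-\operatorname{cum}_k(v)|\le\tfrac13rN^{-1/2}.$$

We have $|v_l|\le2L(x_{3l}-x_{3l-2})^s$, and these spans sum to at most one. Thus

$$|\operatorname{cum}_k(v)|\le CN^{-1}\sum_l|v_l|^k\le CN^{-\min(ks,1)}.$$

It follows that $|\hat\chi_k-\chi_k|\le rN^{-s_k}$ for large $N$. So some $t\in T$ has $\max_k|t_k-\chi_k|\le N^{-\tau}/r$.

*Step 2: the residual process.* Put $\bar F(y)=N'^{-1}\sum_iG(y-D_i)$. Divide the line into at most $2N$ intervals, on each of which $G$ and $\bar F$ increase by at most $1/N$. If $y,y'$ are the endpoints of one interval, in either order, then $I(\hat\epsilon_i\le y)-I(\epsilon_i\le y')$ has variance at most $C\delta$. Bernstein's inequality and monotonicity give, outside a negligible event,

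$$\|(\hat F-\bar F)-(F^\epsilon-G)\|_\infty\le C(\delta\log N/N)^{1/2}.\tag{4.5}$$

In particular, we may assume that $\|\hat F-\bar F\|_\infty\le2rN^{-1/2}$ and $\|\hat F-G\|_\infty\le C\delta$.

*Step 3: deconvolution.* Modulo $u^{q+1}$, the series $\sum_kA_k(\chi)u^k$ is the reciprocal of $N'^{-1}\sum_ie^{-uD_i}$. Also $|A_k(\chi)|\le C\delta^k$. Taylor's formula therefore gives

$$\Big\|\sum_{k=0}^qA_k(\chi)\bar F^{(k)}-G\Big\|_\infty\le C\delta^{q+1}\le C/N.\tag{4.6}$$

By the choice of $K$, for $1\le k\le q$,

$$\|\tilde F^{(k)}-\bar F^{(k)}\|_\infty\le Cb^{-k}rN^{-1/2}+Cb^{4q}.\tag{4.7}$$

Here $b^{4q}\le1/N$ and $|A_k(\chi)|b^{-k}\le C\delta^{3/4}$. So (4.5)–(4.7) yield $\|\tilde G_\chi-F^\epsilon\|_\infty\le N^{-1/2-c}$.

Since $b^{-q}\le N^{13/48}$, (4.7) also shows that the $\tilde F^{(k)}$ are bounded by a constant. Thus replacing $\chi$ by the grid point of Step 1 changes $\tilde G_\chi$ by at most $CN^{-\tau}/r$. This proves (4.3).

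*Step 4: the codebook.* By Komlós, Major and Tusnády [11], there is a coupling with a bridge $B$ such that

$$\|N'^{1/2}(F^\epsilon-G)-B\circ G\|_\infty\le CN^{-1/2}\log N$$

with probability at least $1-1/N$. For $w$ in the smoothed codebook, $\|w\circ\hat F-w\circ G\|_\infty\le Cr^9\delta=o(1/r)$. Hence, for $\tau=1/2$ and the best $t$,

$$\tilde G_t-N'^{-1/2}w\circ\hat F-G=N'^{-1/2}(B-w)\circ G+O(N^{-1/2}/r)$$

uniformly on the line. Together with Lemma 4.1(a), this gives (4.4). □

**Lemma 4.4.** *Draw $\theta$ as in Section 2 and, given $\theta$, let $Z_1,\ldots,Z_N$ be i.i.d. with d.f. $G_\theta$. Let $\mathcal L$ be any finite list computed from the $Z_i$ and from auxiliary variables independent of $(\theta,Z_1,\ldots,Z_N)$. For $0<z<z'$ and large $N$,*

$$P\big(d_p(\mathcal L,G^*_\theta)\le z(Nr)^{-1/2}\big)\le4\,E\,Q_p\big(3r^2|\mathcal L|,z'r^{-1/2}\big)+C(e^{-cr^2}+N^{-c}).$$

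*Proof. Step 1: removing the centring.* Let $F^c$ be the empirical d.f. of the $Z_i-\bar Z$. Outside a negligible event,

$$|\bar Z-\mu_\theta|\le rN^{-1/2},\qquad\|F^c-G_\theta^*\|_\infty\le r^2N^{-1/2}.$$

Clip each member of $\mathcal L$ to the band $F^c\pm r^2N^{-1/2}$. This does not increase its error at any point, and it bounds that error by $2r^2N^{-1/2}$. Then replace each member $F$ by the translates $F(\cdot-\mu)$, where $\mu\in\bar Z+r^{-1}N^{-1/2}\mathbb Z$ and $|\mu-\bar Z|\le rN^{-1/2}$. There are at most $3r^2$ of them.

For the $\mu$ nearest to $\mu_\theta$, the d.f. $G_\theta^*(\cdot-\mu)$ is within $O(N^{-1/2}/r)$ of $G_\theta$ in total variation. So, on the event of the lemma, some translate is within $(z+o(1))(Nr)^{-1/2}$ of $G_\theta$ in $d_p$.

Compose all translates with the quantile function of $G_0$, and call the resulting list $\mathcal L'$. It remains to bound the probability that

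$$\min_{F\in\mathcal L'}\|F-F_\theta\|_{L_p(f_\theta)}\le(z+o(1))(Nr)^{-1/2}.\tag{4.8}$$

*Step 2: the posterior.* The variables $U_i=G_0(Z_i)$ have density $f_\theta$ and determine the $Z_i$ a.s. Let $H=\lceil\log^2N\rceil$, $\vartheta=(\theta_1,\ldots,\theta_H)$ and $e=(e_1,\ldots,e_H)^\top$. Let $\mathcal F$ be generated by the $U_i$, the auxiliary variables and $(\theta_k)_{k>H}$. We suppress the last coordinates in the notation. Given $\mathcal F$, the density of $\vartheta$ on its prior box is proportional to $\exp l(\vartheta)$, where $l(\vartheta)=\sum_i\log f_\vartheta(U_i)$.

Put

$$\bar\vartheta=N^{-1}\sum_ie(U_i),\qquad \bar f=f_{\bar\vartheta},\qquad \mathcal I=\int_0^1ee^\top/\bar f,$$

and let $\mathcal B$ be the Euclidean ball with centre $\bar\vartheta$ and radius $N^{-0.4}$. Let $\Omega\in\mathcal F$ be the event that $\mathcal B$ lies in the prior box and

$$|\nabla l(\bar\vartheta)|\le4N^{0.55},\qquad\sup_{\mathcal B}\|N^{-1}\nabla^2l+\mathcal I\|\le N^{-0.3}.\tag{4.9}$$

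The complement of $\Omega\cap\{\vartheta\in\mathcal B\}$ is negligible. Indeed, $\alpha_H=N^{-o(1)}$, so $\vartheta$ is within $2N^{-0.4}$ of the boundary of the box with probability at most $N^{-0.4+o(1)}$. By Hoeffding's inequality, outside a negligible event, each of

$$|\bar\vartheta-\vartheta|,\qquad N^{-1}|\nabla l(\vartheta)|,\qquad \Big\|N^{-1}\nabla^2l(\vartheta)+\int ee^\top/f_\vartheta\Big\|$$

is at most $N^{-0.45}$. Moving the parameter within $\mathcal B$ changes the two matrices by at most $CH^{3/2}N^{-0.4}$. Since the eigenvalues of $\mathcal I$ lie in $[2/3,2]$, (4.9) follows.

On $\Omega$, Taylor's formula shows that on $\mathcal B$ the function $l$ is within $N^{-0.1}$ of a constant plus the log-density of the normal law

$$\mathcal N=N\big(\vartheta^*,(N\mathcal I)^{-1}\big),\qquad\vartheta^*=\bar\vartheta+(N\mathcal I)^{-1}\nabla l(\bar\vartheta).$$

Moreover $\mathcal N(\mathcal B)\to1$ uniformly. Hence, for large $N$, the posterior density on $\mathcal B$ is at most twice the density of $\mathcal N$. Also $f_\vartheta/\bar f\to1$ uniformly for $\vartheta\in\mathcal B$, so we may replace the weight in (4.8) by $\bar f$.

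*Step 3: comparison with the bridge.* Under $\mathcal N$ we have $F_\vartheta=F_{\vartheta^*}+N^{-1/2}X$, where $X(u)=\zeta^\top\int_0^ue$ and $\zeta\sim N(0,\mathcal I^{-1})$.

Let $\mathbb W$ be an isonormal Gaussian process on $L_2(\bar f)$. Let $\mathcal P$ be the orthogonal projection onto the span of $e_k/\bar f$, $k\le H$. The Gram matrix of these functions is $\mathcal I$. With $h_u=1_{[0,u]}-F_{\bar\vartheta}(u)$, we can therefore realize $X(u)$ as $\mathbb W(\mathcal Ph_u)$. The process $X'(u)=\mathbb W(h_u-\mathcal Ph_u)$ is independent of $X$, and $X+X'=B\circ F_{\bar\vartheta}$ for a bridge $B$.

The function $h_u\bar f$ has integral zero and uniformly bounded variation, so its cosine coefficients are $O(1/k)$. Consequently

$$EX'(u)^2=\min_{c_1,\ldots,c_H}\int\Big(h_u\bar f-\sum_{k\le H}c_ke_k\Big)^2\Big/\bar f\le C/H.$$

Also $E(X'(u)-X'(v))^2\le C|u-v|$. Dudley's entropy bound gives

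$$E\|X'\|_\infty\le C(\log H/H)^{1/2}=o(r^{-1/2}).$$

With probability at least $1/2$, independently of $X$, we have $\|X'\|_\infty\le2E\|X'\|_\infty$. If (4.8) holds as well, then $B$ is within $z'r^{-1/2}$ in $L_p[0,1]$ of one of the $\mathcal F$-measurable functions

$$N^{1/2}(F-F_{\vartheta^*})\circ F_{\bar\vartheta}^{-1},\qquad F\in\mathcal L'.$$

Thus, on $\Omega$, the posterior probability that $\vartheta\in\mathcal B$ and (4.8) holds is at most $4Q_p(|\mathcal L'|,z'r^{-1/2})$. Taking expectations completes the proof. □

For $s<1/4$ we need a second prior. Under it, at every scale, part of the noise can be moved between $m$ and the errors without changing the law of the data available at that scale.

Let the design be separated, and take $G_0$ logistic, with density $g_0$. Let $L_k$ be the Legendre polynomials. For $t=(t_2,\ldots,t_q)\in[-1/q,1/q]^{q-1}$, put

$$\psi_t(u)=\frac12\Big(1+\sum_{k=2}^qt_kL_k(u)\Big),\qquad|u|\le1.$$

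This is a probability density with mean zero, and $\psi_t+\psi_{-t}=1$. The map from $t$ to the moments of $\psi_t$ of orders $2,\ldots,q$ is affine, triangular and invertible.

Fix $j_0\ge2$. For $j\ge j_0$, let $\rho_j=2^{-sj}j^{-3}$, and let the $t^{(j)}$ be independent and uniform on the cube. Given these, take independent compound Poisson variables $\xi_{ji}$ and $\xi'_{ji}$, $i\ge1$, with Lévy densities $j^{-2}\psi_{t^{(j)}}$ and $j^{-2}\psi_{-t^{(j)}}$ respectively. All these variables are independent of $(\theta,Z_1,Z_2,\ldots)$.

Let $m_j$ interpolate linearly the values $\xi_{ji}$ at the points $x_i$, $i\le2^j$, and be constant beyond the extreme points. Define

$$m=\mu_\theta+\sum_{j\ge j_0}\rho_jm_j,\qquad\epsilon_i=Z_i-\mu_\theta+\sum_{j\ge j_0}\rho_j\xi'_{ji}.\tag{4.10}$$

Since $P(|\xi_{ji}|>j)\le j^{-2j}$, almost surely $\|m_j\|_\infty\le j$ for all large $j$. By separation, $\rho_jm_j$ then has $s$-Hölder constant at most $Cj^{-2}$. Hence $m\in\mathcal H_s$ a.s.

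Given $\theta$, the $t^{(j)}$ and the $\xi_{ji}$, the errors are i.i.d. with d.f.

$$G=G_\theta^**e^{-\omega}\exp^*(\Lambda).\tag{4.11}$$

Here $\exp^*$ is the convolution exponential, and $\Lambda$ is a measure on $[-1,1]$, determined by the $t^{(j)}$, with mass $\omega=\sum_{j\ge j_0}j^{-2}$. Thus $G\in\mathcal G$. The possible densities $g$ form a bounded set in the Schwartz space. Because $g_0(y+u)\le e^{|u|}g_0(y)$, they also satisfy $cg_0\le g\le Cg_0$.

**Lemma 4.5.** *Fix $0<\tau\le1/2$. Under (4.10), uniformly over all functions $F$ computed from $Y_1,\ldots,Y_N$,*

$$P(d_2(F,G)\le N^{-\tau})\le N^{-S(\tau)+o(1)}.$$

*Proof.* Let $J=\lceil\log_2N\rceil$ and $t=t^{(J)}$. Let $\mathcal A$ be generated by $\theta$ and by $t^{(j)}$, $m_j$ for $j\ne J$.

For $i\le N$, level $J$ contributes $\rho_J(\xi_{Ji}+\xi'_{Ji})$ to $Y_i$. Given $t$, the sums $\xi_{Ji}+\xi'_{Ji}$ are i.i.d. compound Poisson with Lévy density $J^{-2}1_{[-1,1]}$, which does not involve $t$. Therefore $t$ is independent of $(\mathcal A,Y_1,\ldots,Y_N)$. Condition on the latter and on any randomization, and write $G^t$ for (4.11). We must bound the volume of the set

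$$E=\{t:\ d_2(F,G^t)\le N^{-\tau}\}.$$

Let $t,t'\in E$. Then $\|G^t-G^{t'}\|_{L_2(g_0)}\le CN^{-\tau}$. We have $G^t=G^{t'}*\Sigma$, where $\Sigma=\exp^*(\Gamma)$ and $\Gamma$ is the difference of the two level-$J$ Lévy measures. The signed measure $\Gamma$ has mass zero and is supported in $[-\rho_J,\rho_J]$. Hence

$$\int|u|^{q+1}d|\Sigma|\le C\rho_J^{q+1}\le C/N.$$

With $\varsigma_k=\int u^kd\Sigma$, Taylor's formula gives, uniformly on the line,

$$G^t-G^{t'}=\sum_{k=1}^q\frac{(-1)^k\varsigma_k}{k!}(G^{t'})^{(k)}+O(1/N).$$

For any Schwartz probability density $g$, the functions $g,g',\ldots,g^{(q-1)}$ are linearly independent, as the Fourier transform shows. Bounded sets of the Schwartz space are relatively compact. So the smallest eigenvalue of the Gram matrix of these functions in $L_2(g_0)$ is bounded away from zero over all densities (4.11). It follows that $|\varsigma_k|\le CN^{-\tau}$ for $k\le q$.

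The moment $\int u^kd\Gamma$ is a polynomial in $\varsigma_1,\ldots,\varsigma_k$ without constant term. It is therefore $O(N^{-\tau})$ too. In other words,

$$\Big|\int u^k(\psi_{-t}-\psi_{-t'})\,du\Big|\le C\min(1,J^2\rho_J^{-k}N^{-\tau}),\qquad2\le k\le q.$$

Thus a fixed invertible affine image of $E$ lies in a box with these side lengths. Since $\rho_J=N^{-s+o(1)}$, the volume of $E$ is at most $N^{-S(\tau)+o(1)}$. □

*Proof of Theorem 3.1.* (1) Under $\Pi$, given $\theta$, the $Y_i$ are i.i.d. with d.f. $G_\theta$. Let $z<\kappa_p$. Apply Lemma 4.4 with $r=\log N$ and $\mathcal L=\{\hat G_n:n\le N\}$, and then Lemma 4.1(c) with $\gamma=1$. This gives, for large $N$,

$$P\Big(\min_{n\le N}d_p(\hat G_n,G)\le z(N\log N)^{-1/2}\Big)\le N^{-c}.\tag{4.12}$$

These probabilities are summable along $N_j=\lceil(1+\eta)^j\rceil$. By the Borel–Cantelli lemma, the down-limit is at least $z/\sqrt{1+\eta}$, almost surely under the joint law of the parameter and the data. Let $z\uparrow\kappa_p$ and $\eta\downarrow0$ along sequences, and apply Fubini's theorem.

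(2) We give the argument for every $s>3/40$; the present claim is the case $s=1/4$. At each stage take

$$r=\log N,\qquad\tau=1/2,\qquad M=N^{1-\sigma}e^{-\sqrt r}.$$

Use the smoothed version of the codebook in Lemma 4.1(b), with $\gamma=1-\sigma$. By (2.3), $|\mathcal L|=o(N)$. By (4.4), for every $z>\kappa_p/\sqrt{1-\sigma}$,

$$P\big(d_p(\mathcal L,G)\le z(N\log N)^{-1/2}\big)\to1.$$

So this event occurs at infinitely many stages, almost surely. Every member of the list is displayed at a sample size $n\sim N$, and the claim follows. □

*Proof of Theorem 3.2.* Part (2) has just been proved. For (1), use the prior (4.10) and take $r=\log N$. Fix $\gamma>1-\sigma$, and choose $\tau<1/2$ with $1-S(\tau)<\gamma$.

We first discard most of $\hat G_1,\ldots,\hat G_N$. Let $F^c$ be the empirical d.f. of $\epsilon_i-\bar\epsilon_N$, $i\le N$. Keep those $\hat G_n$ for which

$$\|\hat G_n-F^c\|_{L_2(g_0)}\le r^3N^{-1/2}.$$

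Outside a negligible event, $\|F^c-G\|_\infty\le r^2N^{-1/2}$. Then, for fixed $z$ and large $N$, every $\hat G_n$ with $d_p(\hat G_n,G)\le z(Nr)^{-1/2}$ is kept, and every function kept satisfies $d_2(\hat G_n,G)\le N^{-\tau}$.

By Lemma 4.5, the expected number of $n\le N$ with the last property is at most $N^{1-S(\tau)+o(1)}$. By Markov's inequality, the event that more than $N^\gamma$ functions are kept is negligible. On that event we keep only the first $\lfloor N^\gamma\rfloor$.

Next, convolve each function kept with $e^\omega\exp^*(-\Lambda)$, which inverts the convolution in (4.11). The density $g^*$ of $G_\theta^*$ satisfies $g^*(y+u)\le3e\,g^*(y)$ for $|u|\le1$. So convolution with $\Lambda$ has norm at most $C\omega$, both on $L_2(g^*)$ and in the sup-norm. Also $g\ge e^{-\omega}g^*$. Hence

$$d_p\big(F*e^\omega\exp^*(-\Lambda),G_\theta^*\big)\le e^{C\omega}d_p(F,G),$$

with an absolute constant $C$.

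The term $\mu_\theta$ cancels both in $Y_i$ and in $\epsilon_i-\bar\epsilon_N$. The resulting list is therefore a function of $Z_1,\ldots,Z_N$ and of variables independent of $(\theta,Z_1,\ldots,Z_N)$. Lemmas 4.4 and 4.1(c) now give (4.12) whenever $e^{C\omega}z<\kappa_p/\sqrt\gamma$.

Arguing as in Theorem 3.1 and letting $\gamma\downarrow1-\sigma$, we obtain, for almost every $(m,G)$ under the prior,

$$\liminf_{n\to\infty}(n\log n)^{1/2}d_p(\hat G_n,G)\ge e^{-C\omega}\kappa_p(1-\sigma)^{-1/2}\quad a.s.$$

The right side is infinite when $s=3/40$. In the other cases, take $j_0$ so large that $\omega$ is as small as required. □

*Proof of Theorem 3.3.* (1) If $\tau_s<\tau\le1/2$, then $S(\tau)>1$. By Lemma 4.5, under the prior (4.10),

$$\sum_nP(d_2(\hat G_n,G)\le n^{-\tau})<\infty.$$

Apply the Borel–Cantelli lemma, let $\tau\downarrow\tau_s$ along a sequence, and use Fubini's theorem. Since $d_\infty\ge d_2$, this covers both distances.

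(2) Take $r=\log N$, $\tau=\tau_s-r^{-1/2}$ and $\mathcal C=\{0\}$. For large $N$ we have $S(\tau)\le1-r^{-1/2}$, so $|\mathcal L|=o(N)$. By (4.3), outside a negligible event,

$$d_\infty(\mathcal L,G)\le CN^{-\tau}+rN^{-1/2}=N^{-\tau_s+o(1)}.$$

The claim follows. □

*Proof of Theorem 3.4.* (1) Let $z<z_p(a)$ and $N_j=\lceil(1+\eta)^j\rceil$. Put $r_j=\log\log N_j=\log j+O(1)$. Let $\mathcal L_j$ be the set of distinct values of $\hat G_n$ for $N_{j-1}<n\le N_j$. Since the estimator belongs to $\mathcal E_a$,

$$\sum_{j\le2J}|\mathcal L_j|\le J^{1+a+o(1)}.$$

By Hölder's inequality, $\sum_{J<j\le2J}|\mathcal L_j|^\beta\le J^{1+\beta a+o(1)}$. Lemmas 4.4 and 4.2(a) therefore give

$$\sum_{J<j\le2J}P\big(d_p(\mathcal L_j,G)\le z(N_jr_j)^{-1/2}\big)\le J^{-c+o(1)}.$$

This is summable over $J=2,4,8,\ldots$. We conclude as in Theorem 3.1(1).

(2) Take $s=1/4$, $\tau=1/2$ and $r=\log\log N$. At stage $j$ we have $r=r_j\sim\log j$. By Lemma 4.2(b), for every $z>z_p(a)$,

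$$\sum_jQ_p(e^{ar_j},zr_j^{-1/2})=\infty.$$

Hence there is a sequence $z_j\downarrow z_p(a)$ for which the series still diverges with $z_j$ in place of $z$. This sequence does not depend on $(m,G)$.

At stage $j$, take a codebook of size at most $e^{ar_j}$ that attains at least half of $Q_p(e^{ar_j},z_jr_j^{-1/2})$, and use its smoothed version. By (2.3), the list has at most $(\log N)^{a+o(1)}$ members. Only $O(\log n)$ lists have been started by sample size $n$, so the estimator belongs to $\mathcal E_a$.

By (4.4), the events

$$\{d_p(\mathcal L,G)\le(z_j+o(1))(Nr_j)^{-1/2}\}$$

have probabilities with infinite sum. They are independent, because different stages use disjoint observations. By the second Borel–Cantelli lemma, infinitely many of them occur almost surely. This completes the proof. □
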